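# A short convergence proof for implicit subgradient extragradient algorithms for systems of generalized equilibria with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Zhu and Yin proved the strong convergence of implicit extragradient algorithms in a real Hilbert space. The limit solves a system of generalized equilibrium problems, a pseudomonotone variational inequality and a fixed-point problem for an asymptotically nonexpansive mapping $S$. We give a short, self-contained proof based on one scalar recursion. It needs no case analysis, and it dispenses with their assumption $S^nx_n-S^{n+1}x_n\to0$. Their other hypotheses are kept. As in their proof, the operator of the variational inequality is pseudomonotone on the whole space and continuous at the points of the feasible set. An example shows that convergence can fail if either property is required only of its restriction to the feasible set.

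**Keywords:** generalized equilibria; pseudomonotone operator; line search; asymptotically nonexpansive mapping; strong convergence

**Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A mapping $S:C\to C$, with fixed-point set $\mathrm{Fix}(S)$, is *asymptotically nonexpansive* if each power $S^n$ is $(1+\theta_n)$-Lipschitz, where $0\le\theta_n\to0$.

Equilibrium problems are posed for bifunctions $\Theta:C\times C\to\mathbf R$ such that, for all $u,v,w\in C$:

- (H1) $\Theta(u,u)=0$;
- (H2) $\Theta(u,v)+\Theta(v,u)\le0$;
- (H3) $\limsup_{s\downarrow0}\Theta((1-s)u+sw,v)\le\Theta(u,v)$;
- (H4) $\Theta(u,\cdot)$ is convex and lower semicontinuous.

The following existence theorem of Blum and Oettli is needed to define the algorithms. Apart from textbook facts, it is the only result we use without proof.

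**Lemma 1.1** ([2]). *If $\Theta$ satisfies (H1)–(H4), $s>0$ and $x\in H$, then some $w\in C$ satisfies*
$$\Theta(w,v)+\tfrac1s\langle v-w,w-x\rangle\ge0\qquad\forall v\in C.$$

If $w,w'$ correspond to $x,x'$, adding the two inequalities and using (H2) gives $\|w-w'\|^2\le\langle w-w',x-x'\rangle$. So $T^\Theta_sx:=w$ is single-valued and nonexpansive.

In 2010, Ceng and Yao [3] studied a system of generalized equilibrium problems with bifunctions $\Theta_1,\Theta_2$ and operators $B_1,B_2$. They reduced it to finding a fixed point of
$$\mathcal G:=T^{\Theta_1}_{\mu_1}(I-\mu_1B_1)\,T^{\Theta_2}_{\mu_2}(I-\mu_2B_2).\tag{1.1}$$
The variational inequality for an operator $A$ has the solution set
$$\mathrm{VI}(C,A):=\{z\in C:\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$

Cai, Shehu and Iyiola [4] gave an implicit viscosity method for $\mathrm{Fix}(S)\cap\mathrm{Fix}(\mathcal G)$ when $\Theta_1=\Theta_2=0$. Reich et al. [5] gave a line-search method for $\mathrm{VI}(C,A)$ when $A$ is pseudomonotone and uniformly continuous. Ceng, Zhu and Yin [1] combined the two into Algorithm 3.1 below. Their main result [1, Theorem 3.6] says that, under conditions (1)–(5) of Section 3, the iterates converge strongly to a point of
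$$\Omega:=\mathrm{Fix}(S)\cap\mathrm{Fix}(\mathcal G)\cap\mathrm{VI}(C,A),$$
provided that
$$S^nx_n-S^{n+1}x_n\to0.\tag{1.2}$$
Their proof, the only one we know of, derives a series of separate residual estimates and then treats two cases by means of Maingé's lemma [6].

We prove the theorem under conditions (1)–(5) alone. Three observations shorten the argument.

- The implicit step controls its own residual, so we need to know only that $\mathcal G$ is nonexpansive.
- One inequality for uniformly continuous maps gives both the termination of the line search and the bounds needed for it.
- All residuals fit into one scalar recursion. Keeping the residual of the preceding step in that recursion makes (1.2) unnecessary.

One point of interpretation matters. The wording of [1] leaves open whether its hypotheses on $A:H\to H$ concern points outside $C$. Its proof uses pseudomonotonicity and continuity with such points (see [1, (3.11)]), and our condition (1) makes this explicit. Example 4.1 shows that the theorem is false if either property is confined to $C$.

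Section 2 proves the auxiliary facts. Section 3 proves the main theorem and its three variants from [1], and compares the arguments. Section 4 contains the example, on which the proof does not depend.

## 2. Preliminaries

An operator $\Psi$ is called

- (a) *pseudomonotone* on a set if $\langle\Psi u,v-u\rangle\ge0$ implies $\langle\Psi v,v-u\rangle\ge0$ for all $u,v$ in that set;
- (b) *$\eta$-strongly monotone* ($\eta>0$) if $\langle\Psi u-\Psi v,u-v\rangle\ge\eta\|u-v\|^2$ for all $u,v$;
- (c) *$\alpha$-inverse-strongly monotone* ($\alpha>0$) if $\langle\Psi u-\Psi v,u-v\rangle\ge\alpha\|\Psi u-\Psi v\|^2$ for all $u,v$.

For a nonempty closed convex set $K$, $x\in H$ and $y\in K$,
$$\langle x-P_Kx,y-P_Kx\rangle\le0,\qquad \|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2.\tag{2.1}$$
For $u,v\in H$ and $s\in[0,1]$,
$$\|su+(1-s)v\|^2=s\|u\|^2+(1-s)\|v\|^2-s(1-s)\|u-v\|^2.\tag{2.2}$$

The next two lemmas are known, and we include full proofs. For the first, see [7, 8]. The second combines Minty's lemma [9] with a perturbation argument used by Vuong [10]; see also [11].

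**Lemma 2.1.** *Let $T:C\to C$ be asymptotically nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $u_k\in C$, $u_k\rightharpoonup z$ and $u_k-Tu_k\to0$, then $Tz=z$.*

*Proof.* Closedness follows from continuity. Suppose that $z\in C$ and $\varphi:C\to[0,\infty)$ satisfy, for all $y\in C$ and $m\ge1$,
$$\varphi(y)=\varphi(z)+\|y-z\|^2,\qquad\varphi(T^mz)\le(1+\theta_m)^2\varphi(z).$$
Then $T^mz\to z$, so $Tz=\lim T^{m+1}z=z$.

For $z=su+(1-s)v$ with $u,v\in\mathrm{Fix}(T)$, take $\varphi(y)=s\|u-y\|^2+(1-s)\|v-y\|^2$ and use (2.2). For the last assertion, take $\varphi(y)=\limsup_k\|u_k-y\|^2$. The identity then follows from weak convergence. The inequality holds because $\|u_k-T^mu_k\|\le\sum_{i=0}^{m-1}\|T^iu_k-T^{i+1}u_k\|\to0$ for each fixed $m$. □

For $\lambda>0$, write $R_\lambda(u):=u-P_C(u-\lambda Au)$.

**Lemma 2.2.** *Let $A:H\to H$ be pseudomonotone on $H$ and continuous at each point of $C$. Then $\mathrm{VI}(C,A)$ is closed and convex. If $u_k\in C$, $u_k\rightharpoonup z$, $R_\lambda(u_k)\to0$ and $\|Az\|\le\liminf\|Au_k\|$, then $z\in\mathrm{VI}(C,A)$.*

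*Proof.* The first assertion follows from
$$\mathrm{VI}(C,A)=\{z\in C:\langle Ay,y-z\rangle\ge0\ \ \forall y\in C\}.\tag{2.3}$$
Here "$\subset$" is pseudomonotonicity. For "$\supset$", replace $y$ by $z+s(y-z)$, divide by $s$ and let $s\downarrow0$.

The second assertion is trivial if $Az=0$, so we may assume $\inf_k\|Au_k\|>0$. Fix $y\in C$ and put $r_k=R_\lambda(u_k)$. By (2.1),
$$\langle Au_k,y+r_k-u_k\rangle\ge\varepsilon_k:=\lambda^{-1}\langle r_k,y+r_k-u_k\rangle,\qquad\varepsilon_k\to0.$$
So the points $y_k:=y+r_k-\varepsilon_kAu_k/\|Au_k\|^2$ tend to $y$ and satisfy $\langle Au_k,y_k-u_k\rangle\ge0$. Hence $\langle Ay_k,y_k-u_k\rangle\ge0$, and in the limit $\langle Ay,y-z\rangle\ge0$. Now apply (2.3). □

## 3. Main results

The following conditions are in force in this section.

1. $S:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$. The operator $A:H\to H$ is pseudomonotone on $H$, continuous at each point of $C$, and uniformly continuous on $C$. Moreover, $\|Az\|\le\liminf\|Au_k\|$ whenever $u_k\in C$ and $u_k\rightharpoonup z$.
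2. $\Theta_1,\Theta_2$ satisfy (H1)–(H4), and $B_1,B_2:C\to H$ are inverse-strongly monotone with respective constants $\alpha,\beta$.
3. $\Omega\neq\emptyset$, where $\mu_1\in(0,2\alpha)$ and $\mu_2\in(0,2\beta)$ in (1.1).
4. $f:C\to H$ is $\delta$-Lipschitz, $F:C\to H$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, $0<\mu<2\eta/\kappa^2$, and $0\le\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
5. The parameters $\alpha_n,\sigma_n\in(0,1]$ and $\beta_n\in[0,1]$ satisfy
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\frac{\theta_n}{\alpha_n}\to0,\quad0<\liminf\beta_n\le\limsup\beta_n<1,\quad\limsup\sigma_n<1.$$

Expanding squares shows that each $I-\mu_iB_i$ is nonexpansive and that $I-\mu F$ is $(1-\tau)$-Lipschitz. Therefore $\mathcal G:C\to C$ is nonexpansive, and
$$I-\alpha_n\mu F=(1-\alpha_n)I+\alpha_n(I-\mu F)\quad\text{is }(1-\tau\alpha_n)\text{-Lipschitz}.\tag{3.1}$$

**Algorithm 3.1** ([1]). **Initial step:** Fix $\nu>0$, $\ell\in(0,1)$, $\lambda\in(0,1/\nu)$ and $x_1\in C$.

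**Iterations:** For $n\ge1$, pass from $x_n$ to $x_{n+1}$ as follows.

*Step 1.* Solve $w_n=\sigma_nx_n+(1-\sigma_n)\mathcal Gw_n$ for $w_n\in C$.

*Step 2.* Put $y_n=P_C(w_n-\lambda Aw_n)$ and $r_n=w_n-y_n=R_\lambda(w_n)$.

*Step 3.* Put $t_n=w_n-\tau_nr_n$, where $\tau_n$ is the largest $s\in\{1,\ell,\ell^2,\dots\}$ with
$$\langle Aw_n-A(w_n-sr_n),r_n\rangle\le\tfrac\nu2\|r_n\|^2.\tag{3.2}$$

*Step 4.* Put $C_n=\{u\in C:\langle At_n,w_n-u\rangle\ge\frac{\tau_n}{2\lambda}\|r_n\|^2\}$, $z_n=P_{C_n}w_n$ and
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[\alpha_nf(x_n)+(I-\alpha_n\mu F)S^nz_n].$$

Step 1 has a unique solution by the contraction principle. The next lemma justifies Steps 3 and 4.

**Lemma 3.2.** *(i) The number $\tau_n$ exists, and $\mathrm{VI}(C,A)\subset C_n$.*

*(ii) If $\{w_n\}$ is bounded and $w_n-z_n\to0$ along a subsequence, then $r_n\to0$ along that subsequence.*

*Proof.* For each $\varepsilon>0$ there is $L_\varepsilon>0$ such that (cf. [12])
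$$\|Au-Av\|\le\tfrac\nu4\big(\varepsilon+L_\varepsilon\|u-v\|\big)\qquad\forall u,v\in C.\tag{3.3}$$
Indeed, choose $d>0$ so that $A$ changes by at most $\nu\varepsilon/4$ over distances at most $d$ in $C$. Then cut $[u,v]$ into at most $1+\|u-v\|/d$ pieces of length at most $d$.

Fix a power $s_\varepsilon\le\min\{1,1/L_\varepsilon\}$ of $\ell$. By (3.3), it passes the test (3.2) whenever $\|r_n\|\ge\varepsilon$. If $r_n=0$, then $s=1$ passes. So $\tau_n$ exists, and
$$\|r_n\|\ge\varepsilon\ \Longrightarrow\ \tau_n\ge s_\varepsilon.\tag{3.4}$$

(i) By (2.1), $\langle Aw_n,r_n\rangle\ge\|r_n\|^2/\lambda$. With (3.2) and $\nu<1/\lambda$, this gives $\langle At_n,r_n\rangle\ge\|r_n\|^2/(2\lambda)$. For $u\in\mathrm{VI}(C,A)$, pseudomonotonicity gives $\langle At_n,t_n-u\rangle\ge0$. Hence $\langle At_n,w_n-u\rangle\ge\tau_n\langle At_n,r_n\rangle$, and $u\in C_n$.

(ii) By (3.3), $A$ is bounded on bounded subsets of $C$. Since $\|r_n\|\le\lambda\|Aw_n\|$, the sequence $\{t_n\}\subset C$ is bounded, so $\|At_n\|\le M$ for some $M$. If $\|r_n\|\ge\varepsilon$, then $z_n\in C_n$ and (3.4) give $M\|w_n-z_n\|\ge s_\varepsilon\varepsilon^2/(2\lambda)$. This happens only finitely often along the subsequence. □

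**Theorem 3.3.** *Under conditions (1)–(5), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique $p\in\Omega$ such that*
$$\langle(\mu F-f)p,y-p\rangle\ge0\qquad\forall y\in\Omega.\tag{3.5}$$

*Proof.* By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex. The solutions of (3.5) are the fixed points of the $(1-\tau+\delta)$-contraction $P_\Omega(I-\mu F+f)$, so there is exactly one. Put
$$g=f(p)-\mu Fp,\qquad\rho=\frac{\tau-\delta}2,\qquad q_n=\alpha_nf(x_n)+(I-\alpha_n\mu F)S^nz_n,\qquad v_n=P_Cq_n.$$
By (5), there is $c>0$ such that, for all large $n$,
$$\theta_n\le\rho\alpha_n,\qquad\alpha_n\le\tfrac12,\qquad\beta_n(1-\beta_n)\ge6c.$$
We consider only such $n$.

**Aspect 1. The iterates are bounded.** Step 1 can be rewritten as
$$\sigma_n(x_n-w_n)=(1-\sigma_n)(w_n-\mathcal Gw_n).\tag{3.6}$$
Since $\|\mathcal Gw_n-p\|\le\|w_n-p\|$, we have $\langle w_n-\mathcal Gw_n,w_n-p\rangle\ge0$. Thus $\langle x_n-w_n,w_n-p\rangle\ge0$. Using also (2.1) and $p\in C_n$, we obtain
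$$\|w_n-p\|^2\le\|x_n-p\|^2-\|x_n-w_n\|^2,\qquad\|z_n-p\|^2\le\|w_n-p\|^2-\|w_n-z_n\|^2.\tag{3.7}$$

Write $q_n-p=d_n+\alpha_ng$, where
$$d_n=\alpha_n(f(x_n)-f(p))+(I-\alpha_n\mu F)S^nz_n-(I-\alpha_n\mu F)p.$$
We have $(1-\tau\alpha_n)(1+\theta_n)\le k_n:=1-(\delta+\rho)\alpha_n$. So (3.1) and (3.7) give
$$\|d_n\|\le\delta\alpha_n\|x_n-p\|+k_n\|z_n-p\|\le(1-\rho\alpha_n)\|x_n-p\|.\tag{3.8}$$
Hence $\|v_n-p\|$, and with it $\|x_{n+1}-p\|$, is at most $\max\{\|x_n-p\|,\|g\|/\rho\}$. The sequences $x_n,w_n,z_n,v_n,S^nz_n$ are therefore bounded. As $S^nz_n\in C$,
$$\|v_n-S^nz_n\|\le\alpha_n\|f(x_n)-\mu FS^nz_n\|\to0.\tag{3.9}$$

**Aspect 2. The recursion.** By (2.1),
$$\|v_n-p\|^2\le\langle q_n-p,v_n-p\rangle\le\tfrac12\|d_n\|^2+\tfrac12\|v_n-p\|^2+\alpha_n\langle g,v_n-p\rangle.$$
Since $\delta\alpha_n+k_n\le1$, (3.8) gives $\|d_n\|^2\le\delta\alpha_n\|x_n-p\|^2+k_n\|z_n-p\|^2$. With (3.7) and $k_n\ge\frac12$, it follows that
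$$\|v_n-p\|^2\le(1-\rho\alpha_n)\|x_n-p\|^2+2\alpha_n\langle g,v_n-p\rangle-\tfrac12\|x_n-w_n\|^2-\tfrac12\|w_n-z_n\|^2.$$
Set
$$\gamma_n=(1-\beta_n)\alpha_n,\qquad D_n=c\big(\|x_n-w_n\|^2+\|w_n-z_n\|^2+\|x_n-v_n\|^2\big).$$
Applying (2.2) to $x_{n+1}=\beta_nx_n+(1-\beta_n)v_n$ yields
$$\|x_{n+1}-p\|^2\le(1-\rho\gamma_n)\|x_n-p\|^2+2\gamma_n\langle g,v_n-p\rangle-3D_n.\tag{3.10}$$
Let $\Lambda_n=\|x_n-p\|^2+2D_{n-1}$. Because $2(1-\rho\gamma_n)\ge1$, (3.10) implies
$$\Lambda_{n+1}\le(1-\rho\gamma_n)\Lambda_n+\gamma_nb_n,\qquad b_n:=2\langle g,v_n-p\rangle-\frac{D_{n-1}+D_n}{\gamma_n}.\tag{3.11}$$

**Aspect 3. We have $\limsup b_n\le0$.** Otherwise there are $\varepsilon>0$ and a subsequence along which $b_n\ge\varepsilon$ and $x_n\rightharpoonup z$. All limits in this part are taken along that subsequence.

From $b_n\ge0$ we get $D_{n-1}+D_n\le2\gamma_n\|g\|\|v_n-p\|\to0$. Also, $x_n$ lies on the segment $[x_{n-1},v_{n-1}]$. So all distances between the points $x_m,w_m,z_m,v_m$, for $m\in\{n-1,n\}$, tend to zero. In particular, $w_n\rightharpoonup z$ and $v_n\rightharpoonup z$. Moreover:

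- $w_n-\mathcal Gw_n\to0$, by (3.6) and $\limsup\sigma_n<1$.
- $R_\lambda(w_n)\to0$, by Lemma 3.2(ii).
- $x_n-S^mx_n\to0$ for $m\in\{n-1,n\}$, by (3.9), since the powers of $S$ have a common Lipschitz constant. Hence
$$\|x_n-Sx_n\|\le\|x_n-S^nx_n\|+(1+\theta_1)\|S^{n-1}x_n-x_n\|\to0.$$

Lemmas 2.1 and 2.2 give $z\in\Omega$. Then (3.5) gives the contradiction
$$\varepsilon\le\lim2\langle g,v_n-p\rangle=2\langle g,z-p\rangle\le0.$$

**Aspect 4. Convergence.** Let $\varepsilon>0$. For large $n$ we have $b_n\le\rho\varepsilon$, so (3.11) gives
$$\Lambda_{n+1}-\varepsilon\le(1-\rho\gamma_n)(\Lambda_n-\varepsilon).$$
Since $\sum\gamma_n=\infty$, the products of the factors $1-\rho\gamma_n$ tend to zero. Thus $\limsup\Lambda_n\le\varepsilon$, and $x_n\to p$. □

The same argument covers the three variants in [1, Theorems 3.7, 3.9 and 3.10].

**Theorem 3.4.** *Under conditions (1)–(5), the conclusion of Theorem 3.3 persists after either or both of the following changes.*

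*(a) The update is $x_{n+1}=\beta_nw_n+(1-\beta_n)P_C[\alpha_nf(z_n)+(I-\alpha_n\mu F)S^nz_n]$.*

*(b) $S$ is nonexpansive, and $Sz_n$ replaces $S^nz_n$ in the update.*

*Proof.* For (a), replace $f(x_n)$ by $f(z_n)$ throughout, and replace $\|x_n-v_n\|$ by $\|w_n-v_n\|$ in $D_n$. By (3.7), $\|z_n-p\|\le\|w_n-p\|\le\|x_n-p\|$, so (3.8)–(3.11) still hold. In Aspect 3, $x_n$ now lies on $[w_{n-1},v_{n-1}]$, with the same consequence.

For (b), replace $S^n$ by $S$ and $\theta_n$ by $0$. In Aspect 3, (3.9) then gives $x_n-Sx_n\to0$ directly. □

**Remark 3.5.** The proof relates to earlier work as follows.

(i) In [1], the limit $w_n-\mathcal Gw_n\to0$ comes from two rounds of estimates on $B_1$, $B_2$ and the resolvents, and $x_n-w_n\to0$ needs a third. Here (3.6) and (3.7) replace all three.

(ii) Lemma 3.2 replaces Lemmas 2.6, 2.7, 3.2, 3.3 and 3.5 of [1], as well as its separate descent estimate for the line search. The computation showing $\mathrm{VI}(C,A)\subset C_n$ is the one in [1, 5].

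(iii) Maingé's two cases are often packaged into a lemma on real sequences [13–15]. No such lemma is needed here. Aspect 4 is the usual proof of Xu's lemma [16]. Placing a residual divided by the step size inside $b_n$ is not new either; we recall it from work of Y. Yao and coauthors on split feasibility problems.

(iv) Passing from $S^{n-1}$ and $S^n$ to $S$ is a device of Schu [17]. It needs small residuals at two consecutive indices, which an arbitrary subsequence does not provide. The term $2D_{n-1}$ in $\Lambda_n$ provides them, and this is why (1.2) can be dropped.

## 4. Examples

We show that condition (1) cannot be read as a condition on $A|_C$ alone.

**Example 4.1.** *There are data for which $\Omega=\{0\}$ and (1.2) holds, but Algorithm 3.1 gives $\|x_n\|\ge1/20$ for all $n$. The operator $A$ is Lipschitz and pseudomonotone on $C$. Conditions (1)–(5) hold with a single exception, which can be chosen to be either pseudomonotonicity on $H$ or continuity of $A:H\to H$ at the points of $C$.*

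**The operator.** Regard $X=L^2([-1,1];\mathbb C)$ as a real Hilbert space. Put
$$(Jx)(\omega)=i\omega x(\omega),\qquad\phi_t(\omega)=\sqrt{1-|\omega|}\,e^{-it\omega}\quad(t\ge0).$$
The operator $J$ is skew and injective, with $\|J\|\le1$. The isometry $e^{-hJ}$ maps the unit vector $\phi_t$ to $\phi_{t+h}$. By the Riemann–Lebesgue lemma, $\phi_t\rightharpoonup0$ as $t\to\infty$. For $t>0$,
$$\langle\phi_0,\phi_t\rangle=2(1-\cos t)/t^2\ge\max\{0,1-t\}.$$
Define
$$\psi(x)=\inf_{t\ge0}\Big(e^{-t}+\max\big\{0,\tfrac1{20}-\langle x,\phi_t\rangle\big\}\Big).$$
This function is $1$-Lipschitz, and $\phi_t\rightharpoonup0$ gives $0<\psi(x)\le1/20$. Clearly,
$$\langle x,\phi_t\rangle\ge\tfrac1{20}\ \Longrightarrow\ \psi(x)\le e^{-t}.\tag{4.1}$$

Let $H=X\oplus\mathbf R$ and $C=\{x\in X:\|x\|\le2\}$. For $x\in C$, put
$$A_0x=\psi(x)Jx,\qquad Ax=\Big(A_0x,\sqrt{1-\|A_0x\|^2}\Big).$$
Positive multiples of skew operators are a standard source of pseudomonotone operators; see [11, Example 2.1]. Here, for $u,v\in C$, both $\langle Au,v-u\rangle$ and $\langle Av,v-u\rangle$ are positive multiples of $\langle Ju,v\rangle$. So $A$ is pseudomonotone on $C$, and $\mathrm{VI}(C,A)=\{0\}$.

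On $C$, the map $A_0$ is $3$-Lipschitz and bounded by $1/10$, so $A$ is Lipschitz. The condition on $\liminf\|Au_k\|$ holds because $\|Ax\|=1$ on $C$.

The algorithm evaluates $A$ only on $C$, so we may extend $A$ freely. The extension $A\circ P_C$ is Lipschitz on $H$. The extension given by $Av=v-P_Cv$ for $v\notin C$ is pseudomonotone on $H$. Indeed, $I-P_C$ is monotone, and $\langle Av,v-u\rangle>0$ for $u\in C$, $v\notin C$.

**One iteration.** Take $S=F=I$, $\mu=1$, $\Theta_i=0$, $B_i=0$ and $f\equiv\phi_0$. Let $\theta_n=0$, $\sigma_n=\beta_n=\ell=1/2$, $\nu=6$, $\lambda=1/8$ and $\alpha_n=2a_n$, where $a_n\in(0,1/4]$ is chosen below. Then $w_n=x_n$.

Suppose $0<\|x_n\|\le1$, and write $\psi_n=\psi(x_n)$. Then $y_n=x_n-\frac18\psi_nJx_n$, and $\tau_n=1$ because $A_0$ is $3$-Lipschitz. The half-space of $X$ that defines $C_n$ contains $0$, by the proof of Lemma 3.2(i), which uses only $A|_C$. The projection of $x_n$ onto this half-space therefore has norm at most $1$ and equals $z_n$:
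$$z_n=x_n-s_nJy_n,\qquad s_n=\frac{\psi_n^2\|Jx_n\|^2}{16\,\psi(y_n)\|Jy_n\|^2}.$$
The ratios $\psi(y_n)/\psi_n$ and $\|Jy_n\|/\|Jx_n\|$ lie in $[7/8,9/8]$, so $\psi_n/25\le s_n\le\psi_n$. Thus $\|x_{n+1}\|\le1$ and
$$x_{n+1}=a_n\phi_0+(1-a_n)(x_n-h_nJy_n),\qquad h_n:=\frac{\frac12-a_n}{1-a_n}\,s_n\in\Big[\frac{\psi_n}{75},\psi_n\Big].\tag{4.2}$$
We have $\|x_n-h_nJy_n-e^{-h_nJ}x_n\|\le h_n\psi_n/8+h_n^2/2\le h_n\psi_n$. Hence, for all $t\ge0$,
$$\langle x_{n+1},\phi_{t+h_n}\rangle\ge a_n\langle\phi_0,\phi_{t+h_n}\rangle+(1-a_n)\langle x_n,\phi_t\rangle-h_n\psi_n.\tag{4.3}$$

**The parameters.** Start from $x_1=\phi_{10}$ and proceed in stages $k=10,11,\dots$. Inductively, stage $k$ begins at an index $m$ such that
$$\langle x_m,\phi_T\rangle\ge0.4\quad\text{for some }T\ge k.\tag{4.4}$$
Put $\Sigma_n=\sum_{j=m}^{n-1}h_j$. Use $a_n=1-4^{-1/k}$ for the first $k$ steps. Then use $a_n=2^{-n}/100$ until the first index with $\Sigma_n\ge k+1$, where the next stage begins. Throughout the stage, $\Sigma_n\le k+2$ and $\prod_{j=m}^{n-1}(1-a_j)\ge0.99/4$.

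We claim that $\langle x_n,\phi_{T+\Sigma_n}\rangle\ge1/20$ throughout the stage. Suppose this holds at all earlier indices of the stage. By (4.1),
$$\sum_{j=m}^{n-1}h_j\psi_j\le(k+2)e^{-k}<0.001.$$
Iterating (4.3) gives $\langle x_n,\phi_{T+\Sigma_n}\rangle\ge0.4\cdot0.99/4-0.001>1/20$, which proves the claim.

The stage ends. Otherwise $\sum h_n$ and $\sum a_n$ would be finite, so by (4.2) the iterates would converge to some $x$. Then $\liminf h_n\ge\psi(x)/75>0$, a contradiction.

During the first $k$ steps, $\Sigma_{j+1}\le ke^{-k}<0.001$, so $\langle\phi_0,\phi_{\Sigma_{j+1}}\rangle\ge0.999$. Iterate (4.3) with $t=\Sigma_j$, starting from $\langle x_m,\phi_0\rangle\ge-1$. At the final index $n$ of the stage,
$$\langle x_n,\phi_{\Sigma_n}\rangle\ge0.99\big(\tfrac34\cdot0.999-\tfrac14\big)-0.001>0.4.$$
This is (4.4) for stage $k+1$.

Finally, $a_n\to0$, and each stage contributes at least $k(1-4^{-1/k})\ge3/4$ to $\sum a_n$. So condition (5) holds, while the claim gives $\|x_n\|\ge1/20$ for all $n$. □

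## 5. Conclusions

Under conditions (1)–(5), all four convergence theorems of [1] follow from the recursion (3.11) and three elementary lemmas. The assumption $S^nx_n-S^{n+1}x_n\to0$ is unnecessary, and the equilibrium system enters only through the nonexpansivity of $\mathcal G$. By Example 4.1, neither of the two requirements on $A$ that involve points outside $C$ can be omitted.
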